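\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks
\title{\textbf{Mutual information between the order statistics of non-identically distributed bivariate Gaussian triangular arrays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~Consider $n$ independent standard bivariate Gaussian vectors with correlations $1-m(i/n)/\log n$, where $m$ is positive and continuous on $[0,1]$. In each coordinate keep the $\lfloor n^{\alpha}\rfloor$ largest and the $\lfloor n^{\alpha}\rfloor$ smallest values, $0<\alpha\le1$, without their indices. We show that the mutual information between the two lists is asymptotic to an explicit multiple of $\log n$, given by a series of H\"usler-Reiss extremal coefficients, and that the log-likelihood ratio against independence is asymptotically normal. For monotone $m$ the remainder in the information is smaller than every positive power of $\log n$, and the optimal test of independence has a two-term error exponent. The case $\alpha=1$ is the broken sample problem. First-order limits are also found for correlations $1-\tau_n m(i/n)$ with $\tau_n\to0$, $\tau_n=n^{-o(1)}$ and $\tau_n\log n\to0$ or $\infty$.

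{\bf Keywords.}~~Gaussian triangular arrays; maxima and minima; broken sample; mutual information; second-order expansion.
\end{quote}

\section{Introduction}\label{sec1}

Let $(\xi_{ni},\eta_{ni})$, $1\le i\le n$, be independent bivariate Gaussian vectors with standard margins and correlations $\rho_{ni}$. Write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density. H\"usler and Reiss (1989) found that the two componentwise maxima have a limit strictly between independence and complete dependence when a common correlation approaches one at the rate $1/\log n$. For varying correlations
\begin{equation}\label{HR}
\rho_{ni}=1-\frac{m(i/n)}{\log n},
\end{equation}
with $m$ positive and continuous on $[0,1]$, the limit is a max-mixture $H$ of H\"usler-Reiss distributions; see Engelke et al.\ (2015) and Liao and Peng (2016). Its extremal coefficient is
\[
-\log H(0,0)=\int_0^1\vartheta(m(t))\,dt,\qquad \vartheta(s)=2\Phi(\sqrt s).
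\]
Lu and Peng (2016) added the componentwise minima. They proved that the vectors of maxima and of minima are asymptotically independent, treated the boundary cases $m\to0$ and $m\to\infty$, and gave a second-order expansion for monotone $m$.

The maximum and the minimum are the two ends of a sorted coordinate. We ask how much information the two sorted coordinates share, and how it accumulates as one moves inward from these ends. Fix $\alpha\in(0,1]$ and put $k=\lfloor n^\alpha\rfloor$. Let $\mathbf X_n$ consist of the $k$ largest and the $k$ smallest order statistics of $\xi_{n1},\dots,\xi_{nn}$, and define $\mathbf Y_n$ from the $\eta_{ni}$ in the same way. The log-likelihood ratio against independence and the mutual information are
\[
\imath_n=\log\frac{dP_{\mathbf X_n,\mathbf Y_n}}{d(P_{\mathbf X_n}\otimes P_{\mathbf Y_n})}(\mathbf X_n,\mathbf Y_n),
\qquad I_n=\E\,\imath_n .
\]
Mutual information between order statistics of a single sample was studied by Dytso et al.\ (2020).

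For $\alpha=1$ all values are kept and only the pairing is lost. This is the broken sample of DeGroot et al.\ (1971), and the closest earlier results concern this case with a common correlation $\rho$. Bai and Hsing (2005) computed the second moment of the likelihood ratio and deduced that a fixed $|\rho|<1$ cannot be detected consistently. Jiao et al.\ (2025) proved that consistent detection is possible exactly when $\rho^2\to1$. The second moment and Jensen's inequality give
\begin{equation}\label{BH}
I_n\le-\sum_{l\ge1}\log(1-\rho^{2l})\sim\frac{\pi^2}{12(1-\rho)},\qquad\rho\uparrow1.
\end{equation}
For fixed $\rho$, the empirical Hermite moments of the two samples converge to independent Gaussian pairs with correlations $\rho,\rho^2,\dots$. The information in these pairs is half of the sum in \eqref{BH}, which suggests $I_n\sim\pi^2/(24(1-\rho))$.

We show that this prediction is correct when $\rho\to1$ and $(1-\rho)\log n\to\infty$, and that it breaks down on the H\"usler-Reiss scale. For $\alpha=1$ and constant $m$ in \eqref{HR},
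\begin{equation}\label{const}
\lim_{n\to\infty}\frac{I_n}{\log n}=\frac1{4m}\sum_{j\ge1}\frac{\vartheta(2jm)-1}{j^2}<\frac{\pi^2}{24m}.
\end{equation}
The loss occurs because the relevant Hermite functions extend beyond the sample maximum and minimum. We obtain the limit for every $\alpha$ and every positive continuous $m$, together with the fluctuations of $\imath_n$. To our knowledge, neither was known for correlations tending to one, even for an identically distributed broken sample.

Section \ref{sec2} states the results, and Section \ref{sec3} proves them.

\section{Main results}\label{sec2}

Throughout, $m$ is a fixed positive continuous function on $[0,1]$ and $\alpha\in(0,1]$ is fixed. To cover both sides of the scale \eqref{HR}, assume that
\begin{equation}\label{model}
\rho_{ni}=1-\tau_nm(i/n),\qquad 0<\tau_n\to0,\qquad\log(1/\tau_n)=o(\log n).
\end{equation}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put $S_j=m(U_1)+\dots+m(U_j)$ and
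\[
h_\alpha(s)=\frac{\vartheta(s)-\vartheta((1-\alpha)s)}{s},\qquad
\mathcal I_\alpha=\sum_{j\ge1}\frac{\E h_\alpha(S_{2j})}{2j},\qquad
\mathcal V_\alpha=\E h_\alpha(S_2).
\]

\begin{theorem}\label{th1}
Under \eqref{model}, the following limits hold.
\begin{itemize}
\item[(i)] If $\tau_n\log n\to0$, then
\[
\lim_{n\to\infty}\sqrt{\frac{\tau_n}{\log n}}\;I_n=\frac{1-\sqrt{1-\alpha}}{\sqrt{2\pi}}\sum_{j\ge1}\frac{\E S_{2j}^{-1/2}}{j}.
\]
\item[(ii)] If $\tau_n\log n\to\infty$, then $\tau_nI_n\to0$ for $\alpha<1$, while for $\alpha=1$
\[
\lim_{n\to\infty}\tau_nI_n=\sum_{j\ge1}\frac{\E S_{2j}^{-1}}{2j}.
\]
\item[(iii)] If $\tau_n=1/\log n$, then
\[
\lim_{n\to\infty}\frac{I_n}{\log n}=\mathcal I_\alpha .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\alpha=1$ and $m\equiv1$, the limits in (i) and (ii) are $\zeta(3/2)/(2\sqrt\pi)$ and $\pi^2/24$, where $\zeta$ is Riemann's function. In case (i), the bound \eqref{BH} therefore has the wrong order of magnitude. Polynomially small $\tau_n$ is excluded by \eqref{model} and is not treated here.
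\end{remark}

\begin{remark}
The constant $\mathcal I_\alpha$ increases continuously from $0$ to $\mathcal I_1$. Thus, under \eqref{HR}, the maxima and minima alone share only $o(\log n)$ information, but a vanishing fraction of the order statistics shares as large a part of the total as desired. In case (ii) the same order statistics share a vanishing part of the total.
\end{remark}

\begin{remark}
The function $h_\alpha(s)=2\int_{\sqrt{1-\alpha}}^1s^{-1/2}\varphi(u\sqrt s)\,du$ is strictly convex. Among all $m$ with a given integral, the constant function is hence the unique minimizer of $\mathcal I_\alpha$.
\end{remark}

We now turn to the second-order behavior on the H\"usler-Reiss scale.

\begin{theorem}\label{th2}
Under \eqref{HR},
\[
\frac{\imath_n-I_n}{\sqrt{\log n}}\stackrel{d}{\longrightarrow}N(0,\mathcal V_\alpha).
\]
If $m$ is also monotone, then $I_n=\mathcal I_\alpha\log n+O((\log n)^\delta)$ for every $\delta>0$.
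\end{theorem}

\begin{corollary}\label{cor}
Let $m$ be monotone and $\beta\in(0,1)$. Let $\pi_n$ be the smallest level of a test of $\rho_{ni}\equiv0$ that is based on $(\mathbf X_n,\mathbf Y_n)$ and has power at least $1-\beta$ against \eqref{HR}. Then
\[
-\log\pi_n=\mathcal I_\alpha\log n+\Phi^{-1}(\beta)\sqrt{\mathcal V_\alpha\log n}+o(\sqrt{\log n}).
\]
\end{corollary}

\section{Proofs}\label{sec3}

Fix $\delta\in(0,1/2)$, take $n$ large, and write $\tau=\tau_n$ and $\ell(a)=\sqrt{2a\log n}$. Put
\[
N=\min\Big(\frac1\tau,\sqrt{\frac{\log n}\tau}\Big),\qquad
\kappa=\frac{\log n}\tau,\qquad
\epsilon=\Big(\frac{\log\kappa}{\log n}\Big)^{1-\delta/2},\qquad
r_n=\tau^{-\delta}+\epsilon N.
\]
Then $\epsilon\to0$ and $r_n=o(N)$. Under \eqref{HR}, $r_n=O((\log n)^\delta)$. Positive constants $c,C$ may depend on $m,\alpha,\delta$. A quantity is \emph{moderate} if it is $O(\kappa^C)$ for some $C$, and \emph{negligible} if it is $O(\kappa^{-C})$ for every $C$. By \eqref{model}, $n^{-c\epsilon}$ is negligible.

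We approximate $\imath_n$ by a quadratic form in linear statistics, of the kind used for testing by Jiao et al.\ (2025). The error is controlled by inserting complex weights into the second moment formula of Bai and Hsing (2005). The mean of the quadratic form is a determinant of Szeg\H{o} type; compare Laptev and Safarov (1996) for the convexity argument in Step 2.

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
\emph{Step 1. Comparison with identically distributed pairs.}
Let $\varphi_i$ be the density of $(\xi_{ni},\eta_{ni})$ and $\bar\varphi=n^{-1}\sum_i\varphi_i$. We use three laws for the pair of unordered samples: the true law $P$, the law $\bar P$ induced by independent pairs with density $\bar\varphi$, and the law $Q$ of two independent standard Gaussian samples. All three have the same margins. An expectation of a statistic without a subscript refers to $P$.

We use the following bound of Han and Niles-Weed (2024, Section 1.2). Let $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$ be the eigenvalues of the doubly stochastic matrix $(n^{-1}\int\varphi_i\varphi_j/\bar\varphi)_{i,j}$. Then the likelihood ratio of a uniformly shuffled independent sample from $\varphi_1,\dots,\varphi_n$, relative to $\bar\varphi^{\otimes n}$, has second moment at most $\prod_{i\ge2}(1-\mu_i)^{-1}$.

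After a rotation, $\varphi_i$ is a product of centered Gaussian densities with variances $1+\rho_{ni}$ and $1-\rho_{ni}$. Each variance changes with $i$ by a bounded factor, so $\int\max_i\varphi_i\le C$ and $\int\min_i\varphi_i\ge c$. The matrix thus has trace at most $C$. Its entries are at least $c^2/n$ by the Cauchy-Schwarz inequality, whence $\mu_2\le1-c^2$. Consequently
\begin{equation}\label{chi}
\E_{\bar P}(dP/d\bar P)^2\le C.
\end{equation}
Suppose now that $\E_{\bar P}X^4$ is moderate and $\bar P(\Omega^c)$ is negligible. Then
\begin{equation}\label{transfer}
\E_{\bar P}[e^X;\Omega]\le e^{Cr_n}\quad\Longrightarrow\quad\E\max(X,0)=O(r_n).
\end{equation}
Indeed, Markov's inequality on $\Omega$ and the Cauchy-Schwarz inequality on $\Omega^c$ give $\E_{\bar P}\max(X,0)^2=O(r_n^2)$, and \eqref{chi} applies.

\medskip
\emph{Step 2. A determinant.}
Let $\gamma$ be the standard Gaussian measure. Let $K_\rho$ be the Mehler operator on $L^2(\gamma)$, whose kernel is the density of a $\rho$-correlated pair relative to $\gamma\otimes\gamma$. It has eigenvalue $\rho^l$ on the $l$th Hermite polynomial, so $K_\rho K_{\rho'}=K_{\rho\rho'}$. Put $K=n^{-1}\sum_iK_{\rho_{ni}}$, and let $K_*$ be $K$ minus the projection onto constants. Then
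\begin{equation}\label{gap}
0\le K_*\le1-c\tau,\qquad\Tr K_*^j\le\frac C{j\tau},\quad j\ge1.
\end{equation}
For a trace class operator $A\ge0$ with $\|A\|<1$, set
\[
J(A)=\Tr F(A),\qquad F(x)=-\tfrac12\log(1-x^2)=\sum_{j\ge1}\frac{x^{2j}}{2j}.
\]
Finally, let $S_{nj}=\sum_{i\le j}m(\lceil nU_i\rceil/n)$ and
\[
\psi_j(a)=\E\frac{\vartheta(a\tau S_{nj}\log n)-1}{\tau S_{nj}},\qquad
\Psi(a)=\sum_{j\ge1}\frac{\psi_{2j}(a)}{2j},\qquad0\le a\le2.
\]
We have $\psi_j\le CN/\sqrt j$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(2)\le CN$. Its Lipschitz constant on $[a,2]$ is therefore at most $CN/a$.

Call an operator \emph{thin} if its singular values satisfy $s_l\le C_\nu\tau^{-C}l^{-\nu}$ for every $\nu$, with $C$ independent of $\nu$. Thinness is preserved by finite sums and by multiplication by operators of norm at most $\tau^{-C}$. Let $X,X'$ be positive trace class perturbations of the identity with spectra in $[\tau^C,\tau^{-C}]$. Then
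\begin{equation}\label{thin}
X-X'\text{ thin}\quad\Longrightarrow\quad\log\det X-\log\det X'=O(\tau^{-\delta}).
\end{equation}
To see this, order the eigenvalues of $X^{-1/2}X'X^{-1/2}$ by decreasing distance from one. The first $\lceil\tau^{-\delta/2}\rceil$ have logarithms $O(\log(1/\tau))$. The remaining logarithms sum to $O(1)$, by choosing $\nu$ large.

Let $D=\{\ell(a)\le|x|\le\ell(a')\}$, where $0\le a<a'\le2$. Let $\Pi$ be an orthogonal projection that differs from multiplication by $\ind_D$ by an operator of rank at most two. We claim that, uniformly in these choices,
\begin{align}
s_l\big((1-\Pi)K_*\Pi\big)&\le C_\nu l^{-\nu}\quad\text{for every }\nu,\label{off}\\
\Tr(\Pi K_*\Pi)^2&=\psi_2(a')-\psi_2(a)+O(1),\label{tr2}\\
J(\Pi K_*\Pi)&=\Psi(a')-\Psi(a)+O(\tau^{-\delta}).\label{szego}
\end{align}

When transferred to $L^2(dx)$ by multiplication by $\sqrt\varphi$, the operator $K_\rho$ has kernel
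\begin{equation}\label{mehler}
\frac{w(x)w(y)}{\sqrt{2\pi(1-\rho^2)}}\exp\Big(-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big),\qquad
w(x)=\exp\Big(-\frac{(1-\rho)x^2}{4(1+\rho)}\Big).
\end{equation}
For any $u$, consider the block $y<u<x$ of $K$, and make the unitary changes of variables $x=u+\sqrt\tau x'$, $y=u-\sqrt\tau y'$. Multiply the resulting kernel by $\chi(x')\chi(y')$, where $\chi$ is smooth, vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. Since $1-\rho_{ni}\asymp\tau$, this extends the block to a kernel in a bounded subset of the Schwartz space on $\mathbb R^2$, uniformly in $u$ and $n$. Its product with $(x'^2-\partial_{x'}^2)^\nu$ is uniformly bounded, and $x'^2-\partial_{x'}^2$ has eigenvalues $1,3,5,\dots$. Hence the block has singular values at most $C_\nu l^{-\nu}$. The same bound follows successively for the commutators $[K,\ind_{(u,\infty)}]$, $[K,\ind_D]$ and $[K_*,\Pi]$. This proves \eqref{off}.

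Put $\varrho_j=\prod_{i\le j}(1-\tau m(\lceil nU_i\rceil/n))$, so that $K^j=\E K_{\varrho_j}$. Integrating \eqref{mehler} along the diagonal gives
\[
\Tr(\ind_DK_*^j)=\E\bigg[\frac1{1-\varrho_j}\,\gamma\bigg(\sqrt{\frac{1-\varrho_j}{1+\varrho_j}}\,D\bigg)\bigg]-\gamma(D).
\]
For $j\tau\le1$ we have $1-\varrho_j=\tau S_{nj}e^{O(j\tau)}$ and $1+\varrho_j=2e^{O(j\tau)}$. As $x\varphi(x)$ is bounded, it follows that
\begin{equation}\label{trj}
\Tr(\ind_DK_*^j)=\psi_j(a')-\psi_j(a)+O\big(\min(1,(j\tau)^{-1})\big).
\end{equation}
For $j\tau>1$ this holds by \eqref{gap}. Equations \eqref{off} and \eqref{trj} give \eqref{tr2}. Summing \eqref{trj} and using $\|F(K_*)\|=O(\log(1/\tau))$, we also get
\[
\Tr(\Pi F(K_*))=\Psi(a')-\Psi(a)+O(\log(1/\tau)).
\]
Jensen's inequality in an eigenbasis of $\Pi K_*\Pi$ shows that $\Tr(\Pi F(K_*))-J(\Pi K_*\Pi)\ge0$, and likewise for $1-\Pi$. These two differences add up to $J(K_*)-J(K')$, where $K'=\Pi K_*\Pi+(1-\Pi)K_*(1-\Pi)$. Their sum is $O(\tau^{-\delta})$, by \eqref{off} and by \eqref{thin} applied to $1\pm K_*$ and $1\pm K'$. This proves \eqref{szego}.

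\medskip
\emph{Step 3. Censored samples.}
Let $0\le a\le1-\alpha/2$; all estimates are uniform in $a$. Replace every observation in $(-\ell(a),\ell(a))$ by zero, and let $\mathcal F_a$ be the $\sigma$-field of the two resulting unordered samples. Let $\mathcal H\subset L^2(\gamma)$ consist of the functions constant on that interval, and let $\widetilde K$ be the compression of $K$ to $\mathcal H$. The density of $\bar P$ relative to $Q$ on $\mathcal F_a$ is
\[
L_a=\frac1{n!}\sum_{\sigma}\prod_{i=1}^n\widetilde K(\xi_{ni},\eta_{n\sigma(i)})>0,
\]
where $\sigma$ runs over all permutations.

Put $B=\{|x|\le\ell(1+\epsilon)\}$ and $G=\{|x|\le\ell(1-\epsilon)\}$. Let $\Pi_B$ project onto the functions in $\mathcal H$ that vanish outside $B$. Let $\Pi_G$ project onto those that vanish outside $G$ and have mean zero. Put $A=\Pi_BK_*\Pi_B$.

Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\Pi_GK_*\Pi_G$ that are at least $\tau$, with real orthonormal eigenfunctions $e_l$. Here $0\le M\le C\tau^{-2}\le\kappa^2$. Write $\Lambda=\operatorname{diag}(\lambda_l)$ and $Vs=\sum_ls_le_l$ for $s\in\mathbb C^M$, so that $V^*AV=\Lambda$. The squares of the omitted eigenvalues sum to at most $\tau\Tr K_*\le C$. Thus \eqref{szego} gives
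\begin{equation}\label{JJ}
J(A)=\Psi(1)-\Psi(a)+O(r_n),\qquad J(\Lambda)=\Psi(1)-\Psi(a)+O(r_n).
\end{equation}
The sets $B$ and $G$ are chosen so that
\begin{equation}\label{negl}
n\gamma(B^c)\quad\text{and}\quad n^{-1/2}\max_l\|e_l\|_\infty\quad\text{are negligible.}
\end{equation}
The first quantity is at most $2n^{-\epsilon}$. For the second, note that for $\rho=\rho_{ni}$ and $x\in G$,
\[
\int K_\rho(x,y)^2\gamma(dy)=K_{\rho^2}(x,x)\le C\tau^{-1/2}e^{x^2/2}\le C\tau^{-1/2}n^{1-\epsilon}.
\]
Since $e_l=\lambda_l^{-1}\Pi_GKe_l$, we obtain $\|e_l\|_\infty\le2\tau^{-1}\sup_G|Ke_l|\le C\tau^{-5/4}n^{(1-\epsilon)/2}$.

Define $\mathcal F_a$-measurable vectors $Z^\pm\in\mathbb R^M$ by
\[
Z_l^\pm=\frac1{\sqrt{2n}}\sum_{i=1}^n\big(e_l(\xi_{ni})\pm e_l(\eta_{ni})\big).
\]
Under both $P$ and $\bar P$, their $2M$ coordinates are centered and uncorrelated, with variances $1\pm\lambda_l$. Our approximation to $L_a$ is the corresponding Gaussian likelihood ratio
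\[
g_a=\exp\Big(J(\Lambda)+\tfrac12Z^+\cdot\Theta_+Z^+-\tfrac12Z^-\cdot\Theta_-Z^-\Big),\qquad\Theta_\pm=\Lambda(1\pm\Lambda)^{-1}.
\]
It satisfies $\E\log g_a=J(\Lambda)$.

\medskip
\emph{Step 4. A weighted second moment.}
Let $\Omega_B$ be the event that all $2n$ observations lie in $B$, and put $\Sigma_\pm=V^*(1\pm A)(1\mp A)^{-1}V$. The dot product and the form $(f,f')=\int ff'\,d\gamma$ are bilinear. We claim that, uniformly over $s,t\in\mathbb C^M$ with $|s|,|t|\le\kappa^4$,
\begin{align}
\E_Qe^{s\cdot Z^++t\cdot Z^-}&=(1+o(1))\exp\big(\tfrac12s\cdot s+\tfrac12t\cdot t\big),\label{m0}\\
\E_Q\big[L_a^2e^{s\cdot Z^++t\cdot Z^-};\Omega_B\big]&=(1+o(1))\exp\big(2J(A)+\tfrac12s\cdot\Sigma_+s+\tfrac12t\cdot\Sigma_-t\big).\label{m2}
\end{align}
Put $p=Vs/\sqrt{2n}$ and $q=Vt/\sqrt{2n}$. These functions have mean zero and negligible sup norms, and $n\|p\|_2^2$, $n\|q\|_2^2$ are moderate. Taylor expansion of $\int e^{p\pm q}d\gamma$ gives \eqref{m0}.

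For \eqref{m2}, let $f_\pm=\ind_Be^{p\pm q}$, $C_\pm=\widetilde K^{1/2}f_\pm\widetilde K^{1/2}$ and $T=C_+C_-$, acting on $\mathcal H$. Expand $L_a^2$ as a sum over two permutations $\sigma,\sigma'$. Each integral factors over the cycles of $\sigma^{-1}\sigma'$, and a cycle of length $j$ contributes $\Tr T^j$. By the cycle index formula, the left side of \eqref{m2} is the coefficient of $z^n$ in
\begin{equation}\label{gf}
\exp\Big(\sum_{j\ge1}\frac{z^j}j\Tr T^j\Big)=\det(1-zT)^{-1}.
\end{equation}

Split $\mathcal H$ into the constants and their orthogonal complement. Let $R$ be $\widetilde K^{1/2}$ minus the projection onto constants, and put $\Gamma=R\ind_BR$ and $u_\pm=R(p\pm q)$. The operators $\Gamma$ and $A=\ind_BR^2\ind_B$ have the same nonzero eigenvalues. Write $\theta$ for any negligible error, measured in $L^2$ for vectors and in trace norm for operators. By \eqref{gap} and \eqref{negl}, the blocks of $C_\pm$ are
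\[
\int f_\pm\,d\gamma=1+\tfrac12(p\pm q,p\pm q)+\frac\theta n,\qquad
Rf_\pm=u_\pm+\frac\theta{\sqrt n},\qquad Rf_\pm R=\Gamma+\theta.
\]
The blocks of $T$ are therefore
\begin{align*}
T_{00}&=1+(p,p)+(q,q)+(u_+,u_-)+\theta/n,&T_{01}&=(u_-+\Gamma u_+,\,\cdot\,)+\theta/\sqrt n,\\
T_{10}&=u_++\Gamma u_-+\theta/\sqrt n,&T_{11}&=\Gamma^2+\theta.
\end{align*}
On the disc $|z|\le1+c\tau$, with $c$ as in \eqref{gap}, we have $\|zT_{11}\|\le1-c\tau/2$. There $\det(1-zT)=\det(1-zT_{11})\Delta(z)$, where
\[
\Delta(z)=1-zT_{00}-z^2T_{01}(1-zT_{11})^{-1}T_{10}.
\]
Both $\log\det(1-zT_{11})$ and $n(\Delta(z)-1+z)$ are uniformly moderate on the disc. By Rouch\'e's theorem, $\Delta$ has exactly one zero $z_0$ in it, and $n(z_0-1)$ is moderate. Cauchy's estimate gives $\Delta'(z_0)\to-1$. From $\Delta(z_0)=0$ we obtain
\begin{align*}
z_0^{-1}&=T_{00}+\big(u_-+\Gamma u_+,(1-\Gamma^2)^{-1}(u_++\Gamma u_-)\big)+\theta/n\\
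&=1+(p,p)+(q,q)+2\big(Rp,(1-\Gamma)^{-1}Rp\big)-2\big(Rq,(1+\Gamma)^{-1}Rq\big)+\theta/n\\
&=1+\frac{s\cdot\Sigma_+s+t\cdot\Sigma_-t+\theta}{2n}.
\end{align*}
The last line uses $\ind_BR\Gamma^jR\ind_B=A^{j+1}$ and the fact that $p,q$ vanish outside $B$. By the residue theorem, the required coefficient equals
\[
\frac{z_0^{-n-1}}{-\Delta'(z_0)\det(1-z_0T_{11})}+O\big((1+c\tau)^{-n}e^{\kappa^C}\big).
\]
Here $\det(1-z_0T_{11})=(1+o(1))e^{-2J(A)}$. The first term has modulus at least $e^{-\kappa^C}$, and $n\tau$ exceeds every power of $\kappa$. This proves \eqref{m2}.

\medskip
\emph{Step 5. Comparison of $L_a$ with $g_a$.}
Let $\Omega=\Omega_B\cap\{|Z^+|\le\kappa^2,\ |Z^-|\le\kappa^2\}$. By \eqref{negl} and Bernstein's inequality, $\bar P(|Z_l^\pm|>x)\le Ce^{-x}$. So $\bar P(\Omega^c)$ is negligible and $\log g_a$ has a moderate fourth moment under $\bar P$.

The same moment bound holds for $\log L$ whenever $L$ is the density of $\bar P$ relative to $Q$ on a sub-$\sigma$-field of $\mathcal F_0$. Indeed, $\E_{\bar P}L^{-1}=1$, and the expansion \eqref{gf} with $T=K^2$ gives
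\[
\E_{\bar P}L\le\E_QL_0^2\le e^{2J(K_*)}\le e^{C/\tau}.
\]

We linearize the quadratic forms by the Hubbard-Stratonovich identity. Let $\Theta$ be $\Theta_+$ or $\Theta_-$, so $\|\Theta\|\le\kappa$, and let $\omega\sim N(0,\Theta)$. For $z\in\mathbb R^M$,
\begin{align*}
e^{z\cdot\Theta z/2}&\le2\,\E[e^{\omega\cdot z};|\omega|\le\kappa^4]&&\text{if }|z|\le\kappa^2,\\
e^{-z\cdot\Theta z/2}&\le\E[e^{\mathrm i\omega\cdot z};|\omega|\le\kappa^4]+e^{-\kappa^6}&&\text{for all }z.
\end{align*}
The first bound holds because $N(\Theta z,\Theta)$ gives the ball of radius $\kappa^4$ mass at least $1/2$. The second holds because $|\omega|>\kappa^4$ has probability at most $2^{M/2}e^{-\kappa^7/4}$.

Apply these bounds to the two factors of $g_a$, and then to those of $1/g_a$. Their right sides are real and nonnegative for every $z$, so the restrictions on $|Z^\pm|$ can then be dropped. Use \eqref{m0} and \eqref{m2} with one of $s,t$ real and the other imaginary. The main terms are positive, so extending the Gaussian integrals to all of $\mathbb R^M$ increases them. With $X_\pm=1\pm\Theta_\pm^{1/2}\Sigma_\pm\Theta_\pm^{1/2}$, this gives
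\begin{align}
\E_Q[g_a;\Omega]&\le Ce^{J(\Lambda)}\det(1-\Theta_+)^{-1/2}\det(1+\Theta_-)^{-1/2}=C,\label{low}\\
\E_Q[L_a^2/g_a;\Omega]&\le Ce^{2J(A)-J(\Lambda)}(\det X_+\det X_-)^{-1/2}.\label{up}
\end{align}
The term $e^{-\kappa^6}$ has been absorbed, since $\det(1+\Theta_-)$ and $\det X_+$ are at most $e^{\kappa^3}$. The integral leading to $X_-$ converges because $\Sigma_-\le V^*(1-A)V=1-\Lambda$, which gives $X_-\ge1-\Lambda\ge c\tau$.

By \eqref{off}, $W=AV-V\Lambda=\Pi_B(1-\Pi_G)K_*\Pi_GV$ is thin. The identity
\[
V^*(1\mp A)^{-1}V-(1\mp\Lambda)^{-1}=\pm V^*(1\mp A)^{-1}W(1\mp\Lambda)^{-1}
\]
shows that $\Sigma_\pm-(1\pm\Lambda)(1\mp\Lambda)^{-1}$ is thin. Hence so is $X_\pm-(1\mp\Lambda)^{-1}$, and \eqref{thin} yields
\[
\log(\det X_+\det X_-)=2J(\Lambda)+O(\tau^{-\delta}).
\]
By \eqref{JJ}, the right side of \eqref{up} is at most $e^{Cr_n}$. The left sides of \eqref{low} and \eqref{up} equal $\E_{\bar P}[g_a/L_a;\Omega]$ and $\E_{\bar P}[L_a/g_a;\Omega]$. Two applications of \eqref{transfer} now give
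\begin{equation}\label{approx}
\E|\log L_a-\log g_a|=O(r_n).
\end{equation}

\medskip
\emph{Step 6. Order statistics.}
Let $\bar L=d\bar P/dQ$ and $L'=dP/d\bar P$, both on $\sigma(\mathbf X_n,\mathbf Y_n)$. Then $\imath_n=\log\bar L+\log L'$, and \eqref{chi} gives $\E|\log L'|\le\E(L'+1/L')\le C$.

If $\alpha=1$, then $\bar L=L_0$, and we put $a_+=a_-=0$. If $\alpha<1$, put $a_\pm=1-\alpha\pm\epsilon$. For each sample, count the observations above $\ell(a_\pm)$ and those below $-\ell(a_\pm)$. For either sign, this gives four binomial counts with means of order $n^{\alpha\mp\epsilon}/\sqrt{\log n}$. Let $\Omega_-$ be the event that all four counts for $a_-$ are at least $k$, and $\Omega_+$ the event that all four for $a_+$ are less than $k$. By Chebyshev's and Markov's inequalities, both complements have negligible probability.

The variable $\bar L\ind_{\Omega_-}$ is $\mathcal F_{a_-}$-measurable, and $L_{a_+}\ind_{\Omega_+}$ is a function of $(\mathbf X_n,\mathbf Y_n)$. Therefore
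\[
\E_{\bar P}[\bar L/L_{a_-};\Omega_-]=\E_Q[\bar L;\Omega_-]\le1,\qquad
\E_{\bar P}[L_{a_+}/\bar L;\Omega_+]=\E_Q[L_{a_+};\Omega_+]\le1.
\]
For every $\alpha\in(0,1]$, \eqref{transfer} and \eqref{approx} thus provide variables $\mathcal E_n\ge0$ such that
\begin{equation}\label{sandwich}
\log g_{a_+}-\mathcal E_n\le\imath_n\le\log g_{a_-}+\mathcal E_n,\qquad\E\mathcal E_n=O(r_n).
\end{equation}
Take expectations, and use \eqref{JJ} and the Lipschitz bound on $\Psi$. We obtain
\begin{equation}\label{master}
I_n=\Psi(1)-\Psi(1-\alpha)+O(r_n),\qquad\E\log g_{a_\pm}=I_n+O(r_n).
\end{equation}

It remains to replace $S_{nj}$ by $S_j$. We have $\E|S_{nj}-S_j|\le jd_n$, where
\[
d_n=\int_0^1|m(\lceil nt\rceil/n)-m(t)|\,dt\to0.
\]
The derivative of $s\mapsto(\vartheta(a\tau s\log n)-1)/(\tau s)$ is $O(Nj^{-3/2})$ for $s\ge j\min m$. Hence
\begin{equation}\label{final}
I_n=\log n\sum_{j\ge1}\frac{\E h_\alpha(\tau S_{2j}\log n)}{2j}+O(r_n+d_nN).
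\end{equation}
The error is $o(N)$, and the $j$th term, including the factor $\log n$, is $O(Nj^{-3/2})$. Case (iii) is immediate. As $s\to0$, $h_\alpha(s)\sim(1-\sqrt{1-\alpha})\sqrt{2/(\pi s)}$. As $s\to\infty$, $sh_\alpha(s)$ tends to $1$ if $\alpha=1$ and to $0$ otherwise. Cases (i) and (ii) follow by dominated convergence.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Here $N=\log n$ and $r_n=O((\log n)^\delta)$, with $\delta\in(0,1/2)$ arbitrary. For monotone $m$ we have $d_n=O(1/n)$, so \eqref{final} gives the expansion of $I_n$.

For the limit distribution, by \eqref{sandwich} and \eqref{master} it suffices to show that
\[
\frac{\log g_a-J(\Lambda)}{\sqrt{\log n}}\stackrel d\longrightarrow N(0,\mathcal V_\alpha)\qquad\text{under }P,\text{ for }a=a_\pm.
\]
The numerator is $(q_+-q_-)/2$, where $q_\pm=\sum_l\lambda_l(Z_l^\pm)^2/(1\pm\lambda_l)$. By \eqref{tr2},
\[
\sum_l\lambda_l^2=\psi_2(1-\epsilon)-\psi_2(a)+O(1)\sim\mathcal V_\alpha\log n.
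\]

We use the theorem of Bentkus (2005): if $Y_1,\dots,Y_n$ are independent centered vectors in $\mathbb R^d$ whose sum has identity covariance, then the law of the sum and the standard Gaussian law differ on every convex set by at most $Cd^{1/4}\sum_i\E|Y_i|^3$. The vector with the $2M$ coordinates $Z_l^\pm/\sqrt{1\pm\lambda_l}$ is such a sum. By \eqref{negl}, its summands are bounded by a negligible constant, so the error tends to zero.

The conditions $q_+\le x$, $q_-\le y$ define a convex set. Hence the joint distribution function of $(q_+,q_-)$ is uniformly close to that of two independent copies of $\sum_l\lambda_lG_l^2$, where the $G_l$ are independent standard Gaussian variables. This sum has variance $2\sum_l\lambda_l^2\to\infty$, and it is asymptotically normal by Lyapunov's theorem because $\lambda_l\le1$. Thus $(q_+-q_-)/2$ is asymptotically centered normal with variance $\sum_l\lambda_l^2$, as required.
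\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
For every real $x$ and every event $E\in\sigma(\mathbf X_n,\mathbf Y_n)$,
\[
Q(\imath_n>x)\le e^{-x},\qquad Q(E)\ge e^{-x}\big(P(E)-P(\imath_n>x)\big).
\]
The second inequality also holds for randomized tests. Take $x=\mathcal I_\alpha\log n+y\sqrt{\mathcal V_\alpha\log n}$, so that $P(\imath_n>x)\to1-\Phi(y)$ by Theorem \ref{th2}. For large $n$, the first inequality gives $\pi_n\le e^{-x}$ if $y<\Phi^{-1}(\beta)$, and the second gives $\pi_n\ge\frac12(\Phi(y)-\beta)e^{-x}$ if $y>\Phi^{-1}(\beta)$. Letting $y\to\Phi^{-1}(\beta)$ proves the result.
\qed

\end{document}
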